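\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\xd}{x_{\dagger}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
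\DeclareMathOperator{\mmse}{mmse}

\begin{document}
\title{Optimally Tuned Iterative Soft Thresholding\\ Matches Bayes AMP on Gaussian Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative soft thresholding (IST) has two free parameters per iteration, a step size and a threshold. For its corrected version, approximate message passing (AMP), the best thresholds give the error of the best LASSO. We determine what the best parameters of IST itself achieve. We consider an iid Gaussian $n\times N$ matrix $A$ with $n/N\to\delta<1$, Gaussian or zero noise, and an iid sub-Gaussian signal. We prove that a schedule of positive step sizes and thresholds, independent of the dimension, makes IST reproduce to any accuracy, as $N\to\infty$, any fixed algorithm built from $A^Ty$, products with $A^TA$, and odd Lipschitz coordinatewise functions. Consequently, the infimum over schedules of the asymptotic mean square error equals the error of Bayes AMP for the sign-symmetrized signal distribution. With noise, this is strictly below the error of every LASSO. Without noise, IST reaches arbitrarily small error strictly beyond the Donoho--Tanner phase transition. The schedule depends on the signal distribution, the noise level and $\delta$, and it can be selected from the data. The result is an existence theorem. Its proof uses steps far beyond the usual stability limit and gives no bound on the number of iterations.
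\end{abstract}

\section{Introduction}

\subsection{Motivation}

In compressed sensing, a vector $x_o\in\bR^N$ is to be estimated from $n<N$ measurements $y=Ax_o+w$. One of the simplest algorithms for this task is iterative soft thresholding (IST) \cite{DDD}. It starts from $x^0=0$ and repeats
\begin{equation}\label{eq:ist}
x^{t+1}=\eta\big(x^t+\gamma_tA^T(y-Ax^t);\tau_t\big),
\end{equation}
where $\eta(z;\tau)=\sign(z)(|z|-\tau)_+$ acts on each coordinate. We call a finite list $(\gamma_t,\tau_t)_{t<T}$ of positive numbers a \emph{schedule}. What is the smallest error that a schedule can achieve?

Maleki and Donoho \cite{MD} tuned IST by simulation within a natural family of rules, and found a phase transition worse than that of $\ell_1$ minimization. Approximate message passing (AMP) \cite{DMM} closes this gap by adding a memory term:
\begin{equation}\label{eq:amp}
x^{t+1}=\eta(x^t+A^Tz^t;\tau_t),\qquad z^t=y-Ax^t+\frac{\|x^t\|_0}{n}z^{t-1}.
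\end{equation}
Mousavi, Maleki and Baraniuk \cite{MMB13,MMB18} solved the tuning problem for \eqref{eq:amp}. The thresholds can be optimized one at a time, and the final error is that of the LASSO with the best regularization parameter. These results suggest that the LASSO is the most one can obtain by tuning, and that a smaller error requires a different nonlinearity.

We show that this is not so. In the setting of Section \ref{sec:model}, where $A$ is Gaussian and $N\to\infty$ with the schedule fixed, we prove the following.
\begin{itemize}
\item[(i)] Take any fixed algorithm that starts from $A^Ty$ and uses products with $A^TA$ and odd Lipschitz coordinatewise functions, with any amount of memory. Some schedule makes the output of \eqref{eq:ist} arbitrarily close to its output (Theorem \ref{thm:univ}).
\item[(ii)] The infimum over schedules of the asymptotic mean square error (MSE) of \eqref{eq:ist} is the error of Bayes AMP, that is, AMP with the posterior mean as its denoiser (Theorem \ref{thm:opt}). The prior is symmetrized, because IST treats the two signs alike.
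\end{itemize}
Thus the memory term and the choice of an odd denoiser can both be absorbed into two scalars per iteration. These statements concern the attainable error. They say nothing about speed, and the schedules in our proof are not meant for practical use.

\subsection{Implications for LASSO}

With a small constant step $\gamma$ and threshold $\gamma\lambda$, iteration \eqref{eq:ist} converges to the LASSO estimate
\[
\hat x^\lambda=\arg\min_x\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 .
\]
With noisy measurements, we show that other schedules have strictly smaller asymptotic MSE than the LASSO has for any $\lambda$ (Corollary \ref{cor:lasso}). With noiseless measurements, we find the exact phase transition of optimally tuned IST, where success means that the asymptotic MSE can be made arbitrarily small. For every fraction $\rho\in(0,1)$ of nonzero entries, it requires strictly fewer measurements than the Donoho--Tanner transition \cite{DT} (Corollary \ref{cor:pt}).

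\subsection{Related work}

Three lines of work are closest to ours.
\begin{itemize}
\item[(i)] \emph{Learned parameters.} Since \cite{GL}, many papers have treated \eqref{eq:ist} as a network and trained its parameters. Some train only a few scalars \cite{Ablin,Chen21}. The guarantees in \cite{Chen18,Ablin,Chen21} concern convergence rates under coherence assumptions, or convergence to the LASSO solution. We know of no earlier result that identifies the best error of \eqref{eq:ist}, or shows that it can pass the $\ell_1$ transition.

\item[(ii)] \emph{Better denoisers.} AMP passes the $\ell_1$ transition if $\eta$ is replaced by a better function \cite{DJM}. That function can be learned \cite{BSR}, and Karan, Shah, Chen and Eldar \cite{Karan} prove that unrolled AMP with trained neural denoisers approaches Bayes AMP. Convex penalties in general fall short of Bayes AMP \cite{CM}. Here the nonlinearity stays fixed and there is no memory term.

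\item[(iii)] \emph{Limits of first-order methods.} Celentano, Montanari and Wu \cite{CMW} proved that no first-order method with a fixed number of iterations improves on Bayes AMP. The lower bound in Theorem \ref{thm:opt} is their result, and our short proof of it follows \cite{MW}. Our contribution is that the family \eqref{eq:ist} attains it.
\end{itemize}

We also use ideas from elsewhere. Steps beyond the stability limit are known to accelerate gradient descent \cite{Young,AP}; here they change which estimator is computed. That a few fixed vector fields with scalar controls can be very expressive is a theme of control theory; see \cite{CLT}. Dithering is a classical device in quantization. Approximation by polynomials with nonnegative coefficients is studied in \cite{NW}.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm and $\bI(\cdot)$ for an indicator. For random variables, $\langle u,v\rangle=\bE[uv]$ and $\|u\|^2=\bE u^2$. A random variable is \emph{atomless} if its law has no atoms. A function $F:\bR^k\to\bR$ is \emph{odd} if $F(-z)=-F(z)$. The letter $Z$ denotes a standard normal variable independent of everything else, and
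\[
\psi_\sigma(z)=\bE\sign(z+\sigma Z),\qquad \sigma>0 .
\]

\section{Our approach to tuning IST}

\subsection{Intuitive explanation}

Write an iterate as $x=\xi+q$, where $A\xi=y$ and $q$ lies in the row space of $A$. A gradient step keeps $\xi$ and multiplies $q$ by $I-\gamma A^TA$. Many short steps therefore erase $q$, and one long step magnifies it. Only thresholding moves $\xi$.

This allows us to use $\xi$ as permanent memory and $q$ as working memory. If $q$ is tiny, then $\sign(x)\approx\sign(\xi)$. If $q$ is huge, then $\sign(x)\approx\sign(q)$. The step sizes decide which of the two the nonlinearity sees.

\subsection{Tuning scheme}

Our schedules are assembled from three operations.

\emph{Reading.} A tiny threshold hardly changes $\xi$, but it leaves in $q$ a faint copy of the projection of $\sign(x)$, which a long step magnifies. Vectors near the lower edge of the nonzero spectrum of $A^TA$ behave like fresh Gaussian noise. Adding one before reading replaces $\sign(\xi)$, on average, by $\psi_\sigma(\xi)$. Linear combinations of these functions approximate every odd function.

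\emph{Writing.} We magnify $q$, threshold at level $\tau$, and erase the working memory. This adds to $\xi$ the projection of $-\tau\sign(q)$ onto the null space of $A$. The same operation with $-q$ undoes it, although thresholding itself is not reversible.

\emph{Encoding.} IST carries only one vector, whereas the algorithm to be imitated may carry many. We store the additional information in the low-order digits of that vector.

\subsection{Roadmap}

Section \ref{sec:limit} describes IST in the limit $N\to\infty$ as a deterministic system on a Hilbert space. Section \ref{sec:tuning} states the three operations precisely and gives the main results. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} lists open questions.

\section{IST in the asymptotic setting}\label{sec:limit}

\subsection{Formal statement of the model}\label{sec:model}

The following assumptions hold throughout the paper. We let $N\to\infty$ with $n/N\to\delta\in(0,1)$. The entries of $A$ are iid $N(0,1/n)$. The entries of $w$ are iid $N(0,\sigma_w^2)$ with $\sigma_w\ge0$. The entries of $x_o$ are iid with a sub-Gaussian law $p_X$ other than the point mass at zero. The three are independent. Limits as $N\to\infty$ are in probability.

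\begin{definition}\label{def:method}
An \emph{odd first-order method} is a finite list of vectors in $\bR^N$ that starts with $A^Ty$. Each later vector is either $A^TAu$, or $F(u_1,\dots,u_k)$ computed coordinatewise. Here $u,u_1,\dots,u_k$ are earlier vectors and $F$ is odd and Lipschitz. The instructions do not depend on $N$. The output is the last vector.
\end{definition}

IST is such a method, with or without momentum. So is AMP with odd Lipschitz denoisers and deterministic memory coefficients, since it can be written in terms of $x^t$ and $A^Tz^t$.

Let $D$ be a diagonal matrix of independent random signs. Replacing $(A,x_o)$ by $(AD,Dx_o)$ leaves $y$ unchanged. It multiplies by $D$ the output of every odd first-order method, of \eqref{eq:amp}, and of the LASSO. No error changes. \emph{We therefore replace $p_X$ by its symmetrization}, and let $X$ have this symmetric law.

Put $\mmse(s)=\bE(X-\bE[X\mid X+\sqrt sZ])^2$. The errors of Bayes AMP are
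\begin{equation}\label{eq:bayes}
m_0=\bE X^2,\qquad m_{t+1}=\mmse(\sigma_w^2+m_t/\delta).
\end{equation}They are positive and decrease to a limit $m_*\ge0$.

\subsection{State evolution in operator form}

Take two probability spaces, the first carrying $X$ and the second carrying $W\sim N(0,\sigma_w^2)$. Let $\cH$ and $\cH'$ be their $L^2$ spaces. We construct them together with linear isometries $G:\cH'\to\cH$ and $K:\cH\to\cH'$ having two properties.
\begin{itemize}
\item The range $\Gamma$ of $G$ is a centered Gaussian family independent of $X$. The range of $K$ is a centered Gaussian family independent of $W$.
\item The two spaces are generated by the $\sigma$-fields $\cF_0=\sigma(X)$, $\cF_0'=\sigma(W)$,
\[
\cF_{j+1}=\sigma\big(X,\,G L^2(\cF_j')\big),\qquad \cF'_{j+1}=\sigma\big(W,\,K L^2(\cF_j)\big).
\]
\end{itemize}
To do so, at each stage extend the orthonormal bases and send the new basis vectors to new independent standard normal variables. Both Hilbert spaces are separable. A vector of $\cH$ has \emph{finite depth} if it is $\cF_j$-measurable for some $j$.

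The next theorem is known. It is the Master Theorem of Yang \cite{Yang} for rectangular matrices, which extends \cite{BM11}; see also \cite{CMW}. It applies because a sub-Gaussian variable can be written as a function of a Gaussian variable with linear growth. The adjoints below are the usual Onsager terms, by Gaussian integration by parts.

\begin{theorem}[State evolution]\label{thm:se}
Consider a fixed finite computation that starts from $x_o$ and $w$, and uses products with $A$ and $A^T$ and coordinatewise Lipschitz functions. Associate with each of its vectors the random variable obtained by the substitutions
\[
x_o\mapsto X,\quad w\mapsto W,\quad A\mapsto\delta^{-1/2}K+\delta^{-1}G^*,\quad A^T\mapsto G+\delta^{1/2}K^* .
\]
For any two of its vectors $u,v\in\bR^N$, the quantity $\|u-v\|_2^2/N$ converges to the squared distance in $\cH$ between the associated variables.
\end{theorem}

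Put $S=GK$ and $Y=W+\delta^{-1/2}KX$. Then $A^TA$ and $A^Ty$ become
\begin{equation}\label{eq:HB}
H=I+\delta^{-1}GG^*+\delta^{-1/2}(S+S^*),\qquad B=X+GY=HX+GW,
\end{equation}
and IST becomes the deterministic iteration
\begin{equation}\label{eq:limit}
x^{t+1}=\eta\big(x^t+\gamma_t(B-Hx^t);\tau_t\big),\qquad x^0=0,
\end{equation}
on $\cH$. Its iterates have finite depth.

Let $a=(\delta^{-1/2}-1)^2$ and $b=(\delta^{-1/2}+1)^2$. Let $\mu$ be the Marchenko--Pastur law with mass $1-\delta$ at zero and a positive density on $(a,b)$. Write $\mu(g)=\int g\,d\mu$. Let $P$ be the orthogonal projection onto $\ker H$, and let $Q=I-P$.

\begin{lemma}\label{lem:spec}
Let $g$ be a bounded Borel function.
\begin{itemize}
\item[(i)] The spectrum of $H$ is $\{0\}\cup[a,b]$, and $[a,b]$ contains no eigenvalue.
\item[(ii)] If $u,v\perp\Gamma$, then $g(H)u-\mu(g)u\in\Gamma$ and $\langle g(H)u,v\rangle=\mu(g)\langle u,v\rangle$.
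\item[(iii)] If $u\ne0$ has finite depth, its spectral measure charges every open subinterval of $[a,b]$. Moreover, $g(H)u$ has finite depth or is atomless.
\item[(iv)] If $x$ has finite depth and $Hx=B$, then $x=X$.
\item[(v)] There is a unique $\xd\in Q\cH$ with $H\xd=B$, and it is atomless.
\end{itemize}
\end{lemma}

See Section \ref{pf:spec} for the proof. The next lemma is the lower bound of \cite{CMW,MW} in this notation. It is proved in Section \ref{pf:lower}.

\begin{lemma}\label{lem:lower}
For all nonnegative parameters, the iterates of \eqref{eq:limit} satisfy $\|x^t-X\|^2\ge m_t>0$. In particular, $Hx^t\ne B$.
\end{lemma}

\subsection{Sparse vectors, odd functions and dither}

We need three further facts, proved in Sections \ref{pf:sparse}--\ref{pf:dither}. The first is a form of the restricted isometry property.

\begin{lemma}\label{lem:sparse}
There is a function $\theta$, with $\theta(\rho)\to0$ as $\rho\to0$, such that every $u\in\cH$ with $\bP(u\neq0)\le\rho$ satisfies
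\[
\|Pu\|\ge\big(\sqrt{1-\delta}-\theta(\rho)\big)\|u\| .
\]
If also $|u|\le1$, then $\bP(|Qu/\delta-u|\ge1/2)\le\rho\,\theta(\rho)$.
\end{lemma}

For $\cS\subset\cH$, let $\cO(\cS)$ be the closure of the linear space of all square-integrable variables $F(u_1,\dots,u_k)$, with $u_i\in\cS$ and $F$ odd and Borel. We write $\cO(v)$ for $\cO(\{v\})$.

\begin{lemma}\label{lem:odd}
The space $\cO(v)$ is the closed span of $\{\psi_\sigma(v):\sigma>0\}$. If $\cQ$ is a linear space, then $\cO(\cQ)$ is the closed span of $\{\psi_\sigma(q):q\in\cQ,\ \sigma>0\}$. For every $\cS$ we have $\cO(\cO(\cS))=\cO(\cS)$.
\end{lemma}

\begin{definition}
A \emph{dither} is a sequence $\omega_m\in Q\cH$ with $\|\omega_m\|\to1$ and $\|(H-a)\omega_m\|\to0$. Dithers $\omega^1,\dots,\omega^J$ are \emph{orthogonal} if $\langle\omega^i_m,\omega^j_m\rangle\to0$ for $i\ne j$.
\end{definition}

For continuous $g$, a dither satisfies $\|g(H)\omega_m-g(a)\omega_m\|\to0$.

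\begin{lemma}\label{lem:dither}
Let $\omega^1,\dots,\omega^J$ be orthogonal dithers, let $v\in\cH$, and let $\sigma_j>0$. Then $(v,\omega^j_m)$ converges in law to $(v,Z)$, and in $\cH$
\[
\sign(v+\sigma_j\omega^j_m)=\psi_{\sigma_j}(v)+\kappa_j\omega^j_m+\nu^j_m+o(1).
\]
Here $\nu_m^j\perp\Gamma$, both $\omega^j_m$ and $\nu^j_m$ tend weakly to zero, and $\langle\nu^i_m,\nu^j_m\rangle\to c_j\bI(i=j)$. The constants $\kappa_j\in\bR$ and $c_j\in(0,1]$ depend only on $v$ and $\sigma_j$.
\end{lemma}

\section{Optimal tuning of IST}\label{sec:tuning}

\subsection{The estimates that IST can reach}

Let $\cR$ be the closure of the set of iterates of \eqref{eq:limit}, over all schedules. By continuity, allowing zero parameters does not change $\cR$. Hence $\cR$ is preserved separately by gradient steps and by thresholding.

Let $\cE$ be the smallest closed subspace of $\cH$ that contains $B$ and is preserved by $H$ and by all odd Lipschitz functions of one variable. Then $\cR\subset\cE$. Lemma \ref{lem:odd} gives $\cO(\cE)=\cE$, so $\cE$ contains the limit of every odd first-order method. It is also preserved by $P$, $Q$, and all continuous functions of $H$. Our goal is to prove $\cR=\cE$.

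Let $\cL=\xd+\ker H$. Every $x\in\cH$ is uniquely $\xi+q$ with $\xi=\xd+Px\in\cL$ and $q\in Q\cH$. A gradient step acts by
\begin{equation}\label{eq:step}
\xi+q\ \mapsto\ \xi+(I-\gamma H)q .
\end{equation}
Repeating it with $\gamma=1/b$ shows that
\begin{equation}\label{eq:erase}
x\in\cR\quad\Longrightarrow\quad \xd+Px\in\cR\cap\cL .
\end{equation}
In particular $\xd\in\cR\cap\cL$.

For $v\in\cH$, let $\cN(v)$ be the closed span of the vectors $g(H)\xd$ and $g(H)Qu$, with $g$ continuous and $u\in\cO(v)$. If $v\in\cL$, the vectors $g(H)\xd$ may be omitted, since $\xd=Qv$.

\begin{proposition}[Reading]\label{prop:read}
If $\xi\in\cR\cap\cL$, then $\xi+\cN(\xi)\subset\cR$.
\end{proposition}

See Section \ref{pf:read} for the proof. Next consider the translations that are available from every point of $\cR\cap\cL$:
\[
\cT=\{k\in\ker H:\ \xi+ck\in\cR\ \text{ for all }\xi\in\cR\cap\cL,\ c\in\bR\}.
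\]
This is a closed linear subspace of $\cE$.

\begin{proposition}[Writing]\label{prop:write}
If $k\in\cT$, then $P\,\cO(\cN(k))\subset\cT$.
\end{proposition}

This is proved in Section \ref{pf:write}. It uses only one vector $k$ at a time. The next result, proved in Section \ref{pf:encode}, shows that one vector is enough.

\begin{proposition}[Encoding]\label{prop:encode}
Let $\cV\subset\cE$ be a closed affine subspace that contains an atomless vector. Suppose that $v+P\,\cO(\cN(v))\subset\cV$ for every $v\in\cV$. Then
\[
\cO(v)=\cO(\cN(v))=\cE
\]
for all $v$ in a dense subset of $\cV$.
\end{proposition}

The three propositions give our main theorem. See Section \ref{pf:univ} for the proof.

\begin{theorem}\label{thm:univ}
Under the assumptions of Section \ref{sec:model}, $\cR=\cE$. In particular, let $\hat x$ be the output of an odd first-order method, and let $\epsilon>0$. Then there is a schedule $(\gamma_t,\tau_t)_{t<T}$ such that the iterate $x^T$ of \eqref{eq:ist} satisfies
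\[
\lim_{N\to\infty}\frac1N\|x^T-\hat x\|_2^2<\epsilon .
\]
The schedule depends only on the method and on $\epsilon,\delta,\sigma_w,p_X$.
\end{theorem}

\subsection{The optimal error}

We can now answer the question in the introduction. The proofs of the remaining results are in Sections \ref{pf:opt}--\ref{pf:data}.

\begin{theorem}\label{thm:opt}
Under the assumptions of Section \ref{sec:model},
\[
\inf_{T}\ \inf_{(\gamma_t,\tau_t)_{t<T}}\ \lim_{N\to\infty}\frac1N\|x^T-x_o\|_2^2=m_* ,
\]
where $m_*$ is the limit of \eqref{eq:bayes} for the symmetrized signal law.
\end{theorem}

\begin{corollary}\label{cor:lasso}
Suppose that $\sigma_w>0$. Let $m_{\rm AMP}$ be the infimum of the asymptotic MSE of \eqref{eq:amp} over all finite threshold sequences. Then
\[
m_*<m_{\rm AMP}\le\inf_{\lambda>0}\lim_{N\to\infty}\frac1N\|\hat x^\lambda-x_o\|_2^2 .
\]
\end{corollary}

For signals with $\rho N$ nonzero entries, the transition of $\ell_1$ minimization occurs at \cite{DT,DMM,DJM}
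\begin{equation}\label{eq:dt}
\delta_{\ell_1}(\rho)=\min_{\tau\ge0}\big\{(1-\rho)\,\bE\,\eta(Z;\tau)^2+\rho(1+\tau^2)\big\}.
\end{equation}

\begin{corollary}\label{cor:pt}
Suppose that $\sigma_w=0$. The asymptotic MSE of IST can be made arbitrarily small if and only if
\begin{equation}\label{eq:pt}
\mmse(s)<\delta s\qquad\text{for all }s>0 .
\end{equation}
For each $\rho\in(0,1)$ there is $\delta_*(\rho)<\delta_{\ell_1}(\rho)$ such that \eqref{eq:pt} holds whenever $\delta>\delta_*(\rho)$ and $\bP(X\ne0)\le\rho$.
\end{corollary}

\noindent\textbf{Remark:} Sparsity is not necessary. If $X=\pm1$, clipping the observation to $[-1,1]$ shows that $\mmse(s)<s/2$. Hence IST recovers a vector of random signs from $N/2$ noiseless measurements with arbitrarily small asymptotic MSE.

\subsection{Tuning from the data}

The schedule in Theorem \ref{thm:opt} depends on $p_X$ and $\sigma_w$. As in \cite{MMB13}, one would like to dispense with this knowledge. Fix an enumeration of all schedules with rational entries. Set aside $\lfloor\sqrt n\rfloor$ measurements, and run the first $N$ schedules on the others. Let $\tilde x$ be the output with the smallest residual on the measurements set aside.

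\begin{corollary}\label{cor:data}
Under the assumptions of Section \ref{sec:model}, for every $\epsilon>0$,
\[
\bP\big(\|\tilde x-x_o\|_2^2/N>m_*+\epsilon\big)\to0 .
\]
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:spec}}\label{pf:spec}

If $v\perp L^2(\cF_j')$, then $Gv$ is centered and independent of $\cF_{j+1}$. Hence $G^*$ maps $L^2(\cF_{j+1})$ into $L^2(\cF'_j)$. It also annihilates $L^2(\cF_0)$. The corresponding facts hold for $K^*$. Therefore $S^*$ and $GG^*$ preserve each $L^2(\cF_j)$, and every vector of finite depth is annihilated by a power of $S^*$.

Since $S$ is an isometry and vectors of finite depth are dense,
\[
\cH=\bigoplus_{l\ge0}S^l\cW,\qquad \cW=\ker S^*=\Gamma^\perp\oplus(\Gamma\cap\cW).
\]
The expansion of $u$ is $\sum_lS^lu_l$ with $u_l=(I-SS^*)(S^*)^lu$. It is finite if $u$ has finite depth.

Let $r$ be a unit vector in either summand of $\cW$. We call the orthonormal sequence $r,Sr,S^2r,\dots$ its \emph{chain}. All terms after the first lie in $\Gamma$. By \eqref{eq:HB}, $H$ acts on the chain as a tridiagonal matrix with off-diagonal entries $\delta^{-1/2}$. Its diagonal entries are $1+1/\delta$, except that the first is $1$ when $r\perp\Gamma$. This is the Jacobi matrix of $\mu$ when $r\perp\Gamma$, and of the semicircle law on $[a,b]$ when $r\in\Gamma$. Parts (i) and (ii) follow.

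A vector $u\in L^2(\cF_j)$ lies in the span of finitely many orthogonal chains. On each chain it is a polynomial in $H$ applied to the first term. If $u\neq0$, its spectral measure therefore has a density that is positive almost everywhere on $[a,b]$.

The component of $g(H)u$ in $\Gamma^\perp$ is a linear combination of the vectors $(I-GG^*)(S^*)^lu$, which are $\cF_j$-measurable. Its component in $\Gamma$ is an $\cF_j$-measurable variable plus a Gaussian variable independent of $\cF_j$. If the latter is zero, $g(H)u$ has finite depth. Otherwise $g(H)u$ is atomless. This proves (iii).

In (iv) we have $H(x-X)=GW$, and $GW\in\Gamma\cap\cW$ because $K^*W=0$. If $x\neq X$, let $S^lu_l$ be the last nonzero term in the expansion of $x-X$. Then $H(x-X)$ has a nonzero component in $S^{l+1}\cW$, a contradiction.

Finally, $GW\in\Gamma\cap\cW$ gives $PGW=0$, so $B\in Q\cH$ and $\xd$ exists and is unique. We have $\xd\neq X$, since $\|PX\|^2=(1-\delta)\bE X^2>0$. By (iv), $\xd$ does not have finite depth. By (iii) with $u=B$, it is atomless. \qed

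\subsection{Proof of Lemma \ref{lem:lower}}\label{pf:lower}

Let $\cD_0$ be the space of constants. Let $\cD_{t+1}$ be the space of square-integrable functions of $B$ and the variables in $S\cD_t$. These spaces increase with $t$. Let $X_t$ be $X$ minus its projection onto $\cD_t$, and put $Y_t=W+\delta^{-1/2}KX_t$.

We have $B-(X+GY_t)\in S\cD_t$. Since $Y_t\perp K\cD_t$, the Gaussian family $S\cD_t$ is independent of $(X,GY_t)$. Hence
\[
\|X_{t+1}\|^2=\mmse(\|Y_t\|^2)=\mmse(\sigma_w^2+\|X_t\|^2/\delta),
\]
and so $\|X_t\|^2=m_t$.

Let $u\in\cD_t$ with $t\ge1$. It is a function of $X$, $GY$ and $GK\cD_{t-1}$. Thus $G^*u=cY+Ku'$ for some $c\in\bR$ and $u'\in\cD_{t-1}$. By \eqref{eq:HB},
\[
Hu=u+\delta^{-1/2}Su+\delta^{-1}\big(cB+Su'+\delta^{1/2}u'\big)\in\cD_{t+1}.
\]
Induction gives $x^t\in\cD_t$, which proves the bound. Lemma \ref{lem:spec}(iv) gives the last claim. \qed

\subsection{Proof of Lemma \ref{lem:sparse}}\label{pf:sparse}

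Write $u=u_1+u_2$ with $u_1\perp\Gamma$ and $u_2\in\Gamma$. A unit vector $z\in\Gamma$ is standard normal, so
\[
|\langle z,u\rangle|\le\|z\,\bI(u\ne0)\|\,\|u\|\le(3\rho)^{1/4}\|u\| .
\]
Thus $\|u_2\|\le(3\rho)^{1/4}\|u\|$. Lemma \ref{lem:spec}(ii) gives $\|Pu_1\|=\sqrt{1-\delta}\,\|u_1\|$, and the first claim follows.

If $|u|\le1$, write $Qu-\delta u=(Q-\delta)u_1+(Q-\delta)u_2$. By Lemma \ref{lem:spec}(ii), the first term is Gaussian with variance at most $\rho$, so its fourth moment is at most $3\rho^2$. The second term has second moment at most $\rho\sqrt{3\rho}$. Apply Markov's inequality to each term at level $\delta/4$. \qed

\subsection{Proof of Lemma \ref{lem:odd}}\label{pf:odd}

Inner products of odd functions of a random vector do not change when its law is symmetrized. We may therefore work with a symmetric law $\pi$.

In one dimension, let $f\in L^2(\pi)$ be odd and orthogonal to every $\psi_\sigma$. Differentiating in $1/\sigma$ gives
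\[
\int_{z>0}zf(z)e^{-sz^2}\,\pi(dz)=0\qquad\text{for all }s>0 .
\]
Uniqueness of the Laplace transform gives $f=0$. This proves the first claim.

In $k$ dimensions, an odd function orthogonal to every $\sin(c\cdot z)$ is also orthogonal to every $\cos(c\cdot z)$, so it vanishes. Hence $\cO(\cQ)$ is the closed span of the variables $\sin(q)\in\cO(q)$, $q\in\cQ$. This proves the second claim.

Each $\psi_\sigma$ is odd and Lipschitz, so it preserves the closed linear space $\cO(\cS)$. The second claim, applied to $\cQ=\cO(\cS)$, gives the third. \qed

\subsection{Proof of Lemma \ref{lem:dither}}\label{pf:dither}

A dither tends weakly to zero because $a$ is not an eigenvalue. Let $E$ be the spectral projection for $[a,a+\epsilon]$. For a unit vector $u\perp\Gamma$, Lemma \ref{lem:spec}(ii) gives
\[
|\langle u,\omega_m\rangle|\le\mu([a,a+\epsilon])^{1/2}\|\omega_m\|+\|(I-E)\omega_m\| .
\]
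Hence $\dist(\omega_m,\Gamma)\to0$.

Let $\Gamma_0\subset\Gamma$ be finite-dimensional. By the preceding facts, the vectors $\omega^1_m,\dots,\omega^J_m$ differ by $o(1)$ from orthonormal vectors $z^1_m,\dots,z^J_m$ in $\Gamma\ominus\Gamma_0$. These are iid standard normal and independent of $(X,\Gamma_0)$. Functions of $(X,\Gamma_0)$, over all $\Gamma_0$, are dense in $\cH$. Therefore, jointly with any fixed finite family in $\cH$, the dithers converge in law to independent standard normal variables.

Put $\kappa_j=\bE[Z\sign(v+\sigma_jZ)]$ and
\[
\tilde\nu^j_m=\sign(v+\sigma_j\omega^j_m)-\psi_{\sigma_j}(v)-\kappa_j\omega^j_m .
\]
The squares of the dithers are uniformly integrable, and $v+\sigma_jZ$ is atomless. The joint convergence thus shows that $\tilde\nu^j_m$ tends weakly to zero and that $\langle\tilde\nu^i_m,\tilde\nu^j_m\rangle\to c_j\bI(i=j)$, where
\[
c_j=\bE\big(\sign(v+\sigma_jZ)-\psi_{\sigma_j}(v)-\kappa_jZ\big)^2 .
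\]
This is at most $1$. It is positive because $\sign(v+\sigma_jZ)$ is not affine in $Z$.

It remains to show that the projection of $\tilde\nu^j_m$ onto $\Gamma$ tends to zero. Approximate $v$ by a function $v'$ of $(X,\Gamma_0)$, and form the same expression with $v'$, $z^j_m$ and the corresponding $\kappa_j'$. That variable is orthogonal to $\Gamma_0$, since its conditional mean given $(X,\Gamma_0)$ is zero. It is orthogonal to $z^j_m$ by the choice of $\kappa_j'$, and it is independent of the rest of $\Gamma$. So it lies in $\Gamma^\perp$. By the joint convergence, its limiting distance from $\tilde\nu^j_m$ tends to zero as $v'\to v$. Take $\nu^j_m$ to be the projection of $\tilde\nu^j_m$ onto $\Gamma^\perp$. \qed

\subsection{Proof of Proposition \ref{prop:read}}\label{pf:read}

Fix $\xi\in\cR\cap\cL$. Say that a sequence \emph{approaches} $\cR$ if its distance from $\cR$ tends to zero. A fixed finite sequence of IST steps is a Lipschitz map that preserves $\cR$, so it preserves this property. Let $\cC$ be the space of continuous functions on $\{0\}\cup[a,b]$ that vanish at $0$ and near $a$.

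\medskip\noindent\textbf{Step I: Polynomials with nonnegative coefficients.}
Let $0<\alpha<\beta$. Let $f$ be continuous on $[-\beta,\alpha]$ and zero on $[-\alpha,\alpha]$. We claim that $f$ is a uniform limit of polynomials with nonnegative coefficients; compare \cite{NW}.

Otherwise, the Hahn--Banach theorem gives a signed measure $\pi$ on $[-\beta,\alpha]$ with nonnegative moments and $\int f\,d\pi<0$. The function $z\mapsto\int(1-zx)^{-1}\pi(dx)$ has nonnegative Taylor coefficients and is analytic along $[0,1/\alpha)$. By Pringsheim's theorem, its radius of convergence is at least $1/\alpha$. So the Stieltjes transform of $\pi$ extends analytically to $|z|>\alpha$. By Stieltjes inversion, $\pi$ is supported in $[-\alpha,\alpha]$. Then $\int f\,d\pi=0$, a contradiction.

\medskip\noindent\textbf{Step II: One reading.}
Let $a<a'<b$, let $g\in\cC$ vanish on $[a,a']$, and let $\sigma,\epsilon>0$. We construct a polynomial $\Pi$ with no zeros in $[a',b]$ and with the following property. For every $C_0$ there is $\zeta>0$ such that, whenever $\omega_m$ is a dither, $r_m\in Q\cH$ has norm at most $C_0$, and $\xi+\sigma\omega_m+\zeta r_m$ approaches $\cR$, we have
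\begin{equation}\label{eq:oneread}
\limsup_m\ \dist\big(\xi+\Pi(H)r_m+g(H)\sign(\xi+\sigma\omega_m),\ \cR\big)\le\epsilon .
\end{equation}

For $s_1\in(a,a')$, put
\[
\Lambda(s)=(1-\gamma s)^2(1-s/s_1),
\]
where $\gamma>1/a$ is chosen so that $\Lambda(a)=1$. By \eqref{eq:step}, three gradient steps multiply $q$ by $\Lambda(H)$. They change a dither only by $o(1)$.

The polynomial $\Lambda$ is nonnegative on $[a,s_1]$ and strictly decreasing on $[s_1,b]$. Let $\alpha$ be its maximum on $[a,s_1]$. As $s_1\downarrow a$ we have $\gamma\to\infty$, and the formula
\[
\Lambda(s)=\Big(\frac{\gamma s-1}{\gamma a-1}\Big)^2\,\frac{s_1-s}{s_1-a}
\]
gives $\alpha\to1$ and $\Lambda(a')\to-\infty$. Fix $s_1$ with $\Lambda(a')<-\alpha$.

Let $\Delta(s)=s(s/a-1)$. Define $f$ on $[\Lambda(b),\alpha]$ by $f(\Lambda(s))=-g(s)/\Delta(s)$ for $s\in[a',b]$, and by $f=0$ elsewhere. Step I gives a polynomial $p(z)=\sum_{j=0}^dp_jz^j$, with all $p_j\ge0$, such that
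\begin{equation}\label{eq:p}
\sup_{s\in[a,b]}\big|g(s)+\Delta(s)\,p(\Lambda(s))\big|\le\epsilon/2 .
\end{equation}
Put $\Pi=\Delta\Lambda^d$. It has no zeros in $[a',b]$.

Start from $\xi+\sigma\omega_m+\zeta r_m$. For $j=d,d-1,\dots,0$, threshold at level $\zeta p_j$. Between consecutive thresholds, apply the three steps of $\Lambda$. The threshold with index $j$ subtracts $\zeta p_ju_{j,m}$, where $|u_{j,m}|\le1$. Here $u_{j,m}$ equals the sign of the current state wherever that state exceeds $\zeta p_j$ in absolute value.

Before each threshold, the state is $\xi+\sigma\omega_m+e$ with $\limsup_m\|e\|=O(\zeta)$. The constants in $O(\cdot)$ depend only on $\Lambda,p,\sigma,C_0$ and $\delta$. By Lemma \ref{lem:dither}, the limiting law of $\xi+\sigma\omega_m$ has density at most $1/\sigma$. Hence the events $|e|>\sqrt\zeta$ and $|\xi+\sigma\omega_m|\le\sqrt\zeta+\zeta p_j$ have probability $O(\sqrt\zeta)$ in the limit. This gives
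\begin{equation}\label{eq:signs}
\limsup_m\|u_{j,m}-\sign(\xi+\sigma\omega_m)\|=O(\zeta^{1/4}).
\end{equation}

After the last threshold, the state is $\xi'+q$ with $\xi'\in\cL$, $\|\xi'-\xi\|=O(\zeta)$, and
\[
q=\sigma\Lambda(H)^d\omega_m+\zeta\Big[\Lambda(H)^dr_m-\sum_{j=0}^dp_j\Lambda(H)^jQu_{j,m}\Big].
\]
Now apply gradient steps of sizes $1/a$ and $1/\zeta$. They multiply $q$ by
\[
(I-H/\zeta)(I-H/a)=\zeta^{-1}\Delta(H)+(I-H/a).
\]
For fixed $\zeta$, the dither term then tends to zero as $m\to\infty$. By \eqref{eq:p} and \eqref{eq:signs}, the final state is asymptotically within $\epsilon/2+O(\zeta^{1/4})$ of the vector in \eqref{eq:oneread}. The final state approaches $\cR$, so a small $\zeta$ gives \eqref{eq:oneread}.

\medskip\noindent\textbf{Step III: The first dither.}
We claim that for each $\sigma>0$ there is a dither such that $\xi+\sigma\omega_m$ approaches $\cR$.

Take an actual iterate $x=\xi'+q$ close to $\xi$. Then $\|\xi'-\xi\|\le\|x-\xi\|$. The vector $Hq=Hx-B$ has finite depth and is nonzero by Lemma \ref{lem:lower}. By Lemma \ref{lem:spec}(iii), the spectral measure of $q$ charges every neighborhood of $a$.

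Consequently $q_l=(I-H/b)^lq$ tends to zero, and $q_l/\|q_l\|$ is a dither. One more step, of size $\sigma/(a\|q_l\|)$, takes $\xi'+q_l$ to $\xi'-\sigma q_l/\|q_l\|+o(1)$. Let $x\to\xi$ and take a diagonal sequence.

\medskip\noindent\textbf{Step IV: Many readings.}
Write $u^j_m=\sign(\xi+\sigma_j\omega^j_m)$, and consider two statements.
\begin{itemize}
\item[$(\mathrm A_J)$] For all $\sigma_1,\dots,\sigma_J>0$ and $g_1,\dots,g_J\in\cC$, there are orthogonal dithers $\omega^1,\dots,\omega^J$ such that $\xi+\sum_{j\le J}g_j(H)u^j_m$ approaches $\cR$.
\item[$(\mathrm B_J)$] The same holds with the last term $g_J(H)u^J_m$ replaced by $\sigma_J\omega^J_m$.
\end{itemize}
Step III is $(\mathrm B_1)$. We prove both statements for all $J$ by induction.

Assume $(\mathrm B_J)$. Choose $a'$ so that all $g_j$ vanish on $[a,a']$. Take $\Pi$ from Step II for $g_J$, $\sigma_J$ and $\epsilon$. For $j<J$, let $f_j=g_j/\Pi$ on $[a',b]$ and $f_j=0$ elsewhere, so that $f_j\in\cC$. Take $\zeta$ from Step II for $C_0=\sum_{j<J}\sup|f_j|$. Apply $(\mathrm B_J)$ with the functions $\zeta f_j$. Then apply \eqref{eq:oneread} with $r_m=\sum_{j<J}f_j(H)u^j_m$. This gives $(\mathrm A_J)$ up to an error $\epsilon$. A diagonal sequence with $\epsilon\to0$ gives $(\mathrm A_J)$.

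Assume $(\mathrm A_J)$. We extract a new dither from the noise in the first reading. Let $\chi\in\cC$ be nonzero and supported in $(a,a+\epsilon]$. For any dither $\omega^1$, Lemmas \ref{lem:dither} and \ref{lem:spec}(ii) give
\[
\|\chi(H)u^1_m\|^2\ \to\ \|\chi(H)\psi_{\sigma_1}(\xi)\|^2+c_1\mu(\chi^2)>0 .
\]
This limit does not depend on the dither, so we may scale $\chi$ to make it $1$. Apply $(\mathrm A_J)$ with $g_1+\sigma_{J+1}\chi$ in place of $g_1$, and put $\omega^{J+1}_m=\chi(H)u^1_m$. Then
\[
\xi+\sum_{j\le J}g_j(H)u^j_m+\sigma_{J+1}\omega^{J+1}_m
\]
approaches $\cR$. We have $\|\omega^{J+1}_m\|\to1$ and $\limsup_m\|(H-a)\omega^{J+1}_m\|\le\epsilon$. For $j\le J$, also $\langle\omega^{J+1}_m,\omega^j_m\rangle=\langle u^1_m,\chi(H)\omega^j_m\rangle\to0$, because $\chi(a)=0$. A diagonal sequence with $\epsilon\to0$ gives $(\mathrm B_{J+1})$.

\medskip\noindent\textbf{Step V: Averaging.}
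In $(\mathrm A_J)$ we have $g_j(H)\omega^j_m\to0$. Moreover,
\[
\langle g_i(H)\nu^i_m,\,g_j(H)\nu^j_m\rangle=\mu(g_ig_j)\langle\nu^i_m,\nu^j_m\rangle .
\]
Lemma \ref{lem:dither} therefore gives
\[
\dist\Big(\xi+\sum_{j}g_j(H)\psi_{\sigma_j}(\xi),\ \cR\Big)^2\le\sum_j\mu(g_j^2).
\]
Replace each pair $(\sigma_j,g_j)$ by $M$ copies of $(\sigma_j,g_j/M)$. The left side is unchanged and the right side is divided by $M$. Hence the left side is zero. By Lemmas \ref{lem:odd} and \ref{lem:spec}(i), the sums $\sum_jg_j(H)\psi_{\sigma_j}(\xi)$ are dense in $\cN(\xi)$. \qed

\subsection{Proof of Proposition \ref{prop:write}}\label{pf:write}

Call $q$ \emph{regular} if $\bP(q=0)=0$. Since $\xd$ is atomless, the events $\{q+\epsilon\xd=0\}$ for different $\epsilon$ are almost surely disjoint. So $q+\epsilon\xd$ is regular for all but countably many $\epsilon$.

Let $\xi\in\cR\cap\cL$, and let $q\in\cN(\xi)$ be regular. By Proposition \ref{prop:read}, $\xi\pm Mq\in\cR$ for every $M$. As $M\to\infty$, dominated convergence gives
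\[
\eta(\xi\pm Mq;\tau)-(\xi\pm Mq)\ \to\ \mp\tau\sign(q).
\]
Apply \eqref{eq:erase} and use $Pq=0$. We obtain
\begin{equation}\label{eq:line}
\xi+cP\sign(q)\in\cR\cap\cL\qquad\text{for all }c\in\bR .
\end{equation}

Now fix $k\in\cT$. Let $\cQ$ be the linear space of finite sums
\[
q=g_0(H)\xd+\sum_ig_i(H)Q\psi_{\sigma_i}(k),
\]
with the $g_i$ continuous. It is dense in $\cN(k)$. Take a regular $q\in\cQ$ and any $\xi\in\cR\cap\cL$. Then $\xi_M=\xi+Mk$ lies in $\cR\cap\cL$, and
\[
q_M=g_0(H)\xd+\sum_ig_i(H)Q\psi_{\sigma_i}(\xi_M/M)+\epsilon_M\xd
\]
lies in $\cN(\xi_M)$. Choose $\epsilon_M\to0$ so that $q_M$ is regular. Apply \eqref{eq:line} at $\xi_M$, and then translate by $-Mk$. This gives $\xi+cP\sign(q_M)\in\cR$.

Since $q_M\to q$ and $q$ is regular, $\sign(q_M)\to\sign(q)$. Thus $P\sign(q)\in\cT$ for every regular $q\in\cQ$.

By Lemma \ref{lem:spec}(iii), the spectral measure of $B=H\xd$ charges every neighborhood of $a$. So $\cQ$ contains a dither $\omega_m$. Let $q\in\cQ$ and $\sigma>0$. After adding a vanishing multiple of $\xd$ to $\omega_m$, we may assume that each $q+\sigma\omega_m$ is regular. By Lemma \ref{lem:dither}, $\sign(q+\sigma\omega_m)$ tends weakly to $\psi_\sigma(q)$. The closed subspace $\cT$ is weakly closed, so $P\psi_\sigma(q)\in\cT$. Density of $\cQ$ and Lemma \ref{lem:odd} complete the proof. \qed

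\subsection{Proof of Proposition \ref{prop:encode}}\label{pf:encode}

\noindent\textbf{Step I: Choice of $v$.}
The mass of the largest atom of $v$ is upper semicontinuous in $v$. Hence the atomless vectors form a $G_\delta$ subset of $\cV$.

This subset is dense. Let $v_0\in\cV$ be atomless and let $v\in\cV$. The law of $(v,v_0)$ has no atoms, so it gives positive mass to at most countably many lines. Therefore $(1-s)v+sv_0$ is atomless for all but countably many $s\in(0,1)$.

For $u\in\cH$, Lemma \ref{lem:odd} shows that $v\mapsto\dist(u,\cO(v))$ is an infimum of continuous functions. It is therefore upper semicontinuous, and its continuity points form a dense $G_\delta$ subset of $\cV$. Intersect these sets over a countable dense set of $u$, and note that the distance is $1$-Lipschitz in $u$. By Baire's theorem, there is a dense set of atomless $v\in\cV$ such that
\begin{equation}\label{eq:generic}
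v_m\in\cV,\quad v_m\to v,\quad u\perp\cO(v)\quad\Longrightarrow\quad \mathrm{Proj}_{\cO(v_m)}u\to0 .
\end{equation}
Fix such a $v$.

\medskip\noindent\textbf{Step II: $\cO(v)\subset\cO(\cN(v))$.}
It suffices to treat $u=\sign(v)\bI(|v|\in E)$ for a Borel set $E$. Since $v$ is atomless, we can split $u$ into $M$ variables $u_1,\dots,u_M$ of the same form, with disjoint supports of probability at most $1/M$.

Let $\hat u_j=\sign(Qu_j)\bI(|Qu_j|\ge\delta/2)$. By Lemma \ref{lem:sparse}, $\bP(\hat u_j\ne u_j)\le\theta(1/M)/M$. Hence $\sign(\sum_j\hat u_j)$, with $\sign(0)=0$, equals $u$ outside an event of probability at most $\theta(1/M)$. It is a bounded odd function of the vectors $Qu_j\in\cN(v)$. Let $M\to\infty$.

\medskip\noindent\textbf{Step III: The two spaces are equal.}
Suppose that some nonzero $u\in\cO(\cN(v))$ is orthogonal to $\cO(v)$. By Step II and Lemma \ref{lem:odd}, every square-integrable odd function of $(u,v)$ lies in $\cO(\cN(v))$. In particular $u\,\bI(|v|\in E)$ does, and it is still orthogonal to $\cO(v)$. Since $v$ is atomless, we may therefore assume that $\bP(u\ne0)$ is as small as we wish. By Lemma \ref{lem:sparse}, there is then $c>0$ such that
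\begin{equation}\label{eq:hm}
h_m=P[u\cos(mv)]\quad\text{satisfies}\quad c\,\|u\cos(mv)\|\le\|h_m\|\le\|u\|
\end{equation}
for every integer $m\geq1$.

Fix $s>0$ and put $v_m=v+sh_m/m$. By hypothesis $v_m\in\cV$, and $v_m\to v$. The bounded variable $\sin(mv_m)$ lies in $\cO(v_m)$, so \eqref{eq:generic} gives
\[
\langle u,\sin(mv+sh_m)\rangle\to0 .
\]
We also have $\langle u,\sin(mv)\rangle=0$ and $\langle u\cos(mv),h_m\rangle=\|h_m\|^2$. Use the inequality
\[
|\sin(x+z)-\sin x-z\cos x|\le\min(z^2,2|z|),
\]
with the first bound where $|u|\le M$ and the second elsewhere. This yields
\[
\limsup_m\|h_m\|^2\le Ms\|u\|^2+2\,\|u\,\bI(|u|>M)\|\,\|u\| .
\]
Let $s\to0$ and then $M\to\infty$. We get $h_m\to0$, and \eqref{eq:hm} gives $u\cos(mv)\to0$. But then
\[
u=2u\cos^2(mv)-u\cos(2mv)\to0,
\]
a contradiction. Thus $\cO(v)=\cO(\cN(v))$.

This closed subspace of $\cE$ is preserved by odd Lipschitz functions. It contains $B=H\xd\in\cN(v)$. It is preserved by $H$, since $H\cO(v)\subset\cN(v)$. By the definition of $\cE$, it equals $\cE$. \qed

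\subsection{Proof of Theorem \ref{thm:univ}}\label{pf:univ}

We first find an atomless vector in $\cT$. The variable $B=X+GY$ is unbounded, so $u=\sign(B)\bI(|B|>M)$ is nonzero. It has finite depth and lies in $\cO(\cN(0))$. Proposition \ref{prop:write} with $k=0$ gives $Pu\in\cT$. For large $M$, Lemma \ref{lem:sparse} gives $Pu\neq0$. By Lemma \ref{lem:spec}(iii), a nonzero vector in $\ker H$ cannot have finite depth, and so $Pu$ is atomless.

By Proposition \ref{prop:write}, we may apply Proposition \ref{prop:encode} to $\cV=\cT$. It gives $k\in\cT$ with $\cO(\cN(k))=\cE$. Proposition \ref{prop:write} then gives $P\cE\subset\cT$. Since $\xd\in\cR\cap\cL$,
\[
\xd+P\cE\subset\cR\cap\cL .
\]

Next apply Proposition \ref{prop:encode} to $\cV=\xd+P\cE$, which contains the atomless vector $\xd$. For a dense set of $\xi\in\cV$ we have $\cO(\xi)=\cE$, and hence $\cN(\xi)=Q\cE$. For these $\xi$, Proposition \ref{prop:read} gives $\xi+Q\cE\subset\cR$. Since $\cR$ is closed, it contains $\xd+P\cE+Q\cE=\cE$.

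The variable associated with $\hat x$ lies in $\cE$. It is therefore at distance less than $\sqrt\epsilon$ from an iterate of \eqref{eq:limit} with positive parameters. Apply Theorem \ref{thm:se} to the computation that runs both algorithms. \qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{pf:opt}

Lemma \ref{lem:lower} and Theorem \ref{thm:se} give the lower bound.

For the upper bound, consider AMP with odd Lipschitz denoisers $f_t$ and the limiting values of its memory coefficients. By \cite{BM11}, its asymptotic errors satisfy $e_0=m_0$ and
\begin{equation}\label{eq:ampse}
e_{t+1}=\bE\Big(f_t\big(X+\sqrt{\sigma_w^2+e_t/\delta}\,Z\big)-X\Big)^2 .
\end{equation}
The posterior mean of the symmetric variable $X$ is odd. By Lemma \ref{lem:odd}, it can be approximated in $L^2$ by odd Lipschitz functions. Since $\mmse$ is continuous, for each $t$ we can make $e_t$ arbitrarily close to $m_t$. Take $t$ large and apply Theorem \ref{thm:univ} to this method. \qed

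\subsection{Proof of Corollary \ref{cor:lasso}}

Let $r(s)=\min_{\tau\in[0,\infty]}\bE(\eta(X+\sqrt sZ;\tau)-X)^2$, which is continuous in $s$. For $s>0$ the posterior mean is strictly increasing, so it differs from $\eta(\cdot\,;\tau)$ for every $\tau\in(0,\infty]$. For $\tau=0$ the risk is $s>\mmse(s)$. Hence $r(s)>\mmse(s)$.

Put $s_*=\sigma_w^2+m_*/\delta>0$, so that $m_*=\mmse(s_*)<\bE X^2$. Since $\mmse(s)$ increases to $\bE X^2$, it follows that $\inf_{s\ge s_*}r(s)>m_*$.

For any thresholds, \eqref{eq:ampse} gives $e_t\ge m_t\ge m_*$ by induction. Hence $e_{t+1}\ge\inf_{s\ge s_*}r(s)$, which proves the first inequality. For each $\lambda>0$, the asymptotic MSE of the LASSO is the limit of $e_t$ for a suitable threshold sequence \cite{BM12}. This proves the second. \qed

\subsection{Proof of Corollary \ref{cor:pt}}

If $m_*>0$, then $s=m_*/\delta$ violates \eqref{eq:pt}. Conversely, if $\mmse(s)\ge\delta s$ for some $s>0$, then $m_t\ge\delta s$ for all $t$ by induction. Together with Theorem \ref{thm:opt}, this proves the first claim.

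Let $\delta_*(\rho)$ be the supremum of the Bayes risk in unit Gaussian noise over all priors $(1-\rho)\pi_0+\rho\pi$. Here $\pi_0$ is the point mass at zero and $\pi$ has finite variance. By scaling, $\mmse(s)\le\delta_*(\rho)s$ whenever $\bP(X\ne0)\le\rho$. It remains to prove the familiar fact that $\delta_*(\rho)<\delta_{\ell_1}(\rho)$; compare \cite{DJM}.

Let $\tau$ attain the minimum in \eqref{eq:dt}. It is positive because $\rho<1$. By Stein's formula, the risk of $\eta(\cdot\,;\tau)$ at a point $x$ is
\[
1+\bE\min\big((x+Z)^2,\tau^2\big)-2\bP(|x+Z|\le\tau).
\]
This is continuous in $x$ and strictly less than $1+\tau^2$. Thus $\delta_*(\rho)\le\delta_{\ell_1}(\rho)$.

Suppose that the Bayes risks along a sequence $\pi_j$ tend to $\delta_{\ell_1}(\rho)$. Then $\pi_j$ gives vanishing mass to every bounded set, so the posterior means tend pointwise to zero. The excess risk of $\eta(\cdot\,;\tau)$ is its mean squared distance from the posterior mean. By Fatou's lemma, its lower limit is at least $(1-\rho)\bE\,\eta(Z;\tau)^2>0$. Since the risk of $\eta(\cdot\,;\tau)$ is at most $\delta_{\ell_1}(\rho)$, this is a contradiction. \qed

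\subsection{Proof of Corollary \ref{cor:data}}\label{pf:data}

Put $n_0=\lfloor\sqrt n\rfloor$, and condition on $x_o$ and on the measurements used to run the schedules. The squared residual of a candidate $x$ on the other measurements is $\sigma_w^2+\|x-x_o\|_2^2/n$ times a $\chi^2_{n_0}$ variable. By a union bound, all $N$ of these variables are $(1+o(1))n_0$ with probability tending to one. So $\tilde x$ minimizes $\sigma_w^2+\|x-x_o\|_2^2/n$ among the candidates, up to a factor $1+o(1)$.

By Theorem \ref{thm:opt} and continuity in the parameters, some rational schedule has asymptotic MSE below $m_*+\epsilon/2$. It is a candidate for all large $N$. Removing $n_0$ rows changes the aspect ratio and the normalization by $o(1)$, and so does not change its asymptotic MSE. \qed

\section{Conclusions}\label{sec:concl}

For undersampled Gaussian measurements, we have identified the set of estimates that IST can approach in the high-dimensional limit. It contains the output of every odd first-order method. The best error obtainable by tuning is therefore that of Bayes AMP for the symmetrized prior, and it is not limited by the LASSO or by the $\ell_1$ phase transition.

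The proof uses limits and a category argument, and it gives no bound on the length of a schedule or on the numerical precision required. It also uses arbitrarily large steps. We do not know how many iterations are needed to pass the $\ell_1$ transition, or whether steps within the stability limit $2/b$ can do so. It would also be useful to know whether gradient-based training finds schedules with this property.

\end{document}
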